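# Which Minima Can Federated Learning Reach? A Freezing Transition in the Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the number of communication rounds $R$ determines the minima to which Federated Learning (FL) can converge. Each of $K$ clients makes $n$ steps of Stochastic Gradient Descent (SGD) on samples from a common distribution, with the same $n$ for every $R$. For an arbitrary smooth model and a minimum that fits every sample, we compute, in the limit of many clients, the exact exponential rate at which the aggregated model approaches or leaves that minimum. The rate depends on $(K,R,n)$ only through $c=R\log K/n$. It starts at the rate of SGD, peaks at an explicit $R^\star$, and ends at the rate of gradient descent. Hence some minima attract both centralized methods and yet repel FL.

For overparameterized models, we show that the largest Hessian trace of a stable minimum is U-shaped in $R$, and we locate the best $R$, up to a logarithm, before training. For diagonal networks, we prove upper and lower bounds showing that the worst population risk of a stable minimum grows like $R^2$, up to logarithms. For one-pass least squares, we show that additional rounds can increase the typical population risk with as few as two clients.

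## 1. Introduction

In Federated Learning (McMahan et al., 2017), $K$ clients train copies of a model, and a parameter server averages these copies $R$ times. Convergence analyses treat rare averaging as a source of error, accepted in order to save bandwidth (Stich, 2019; Woodworth et al., 2020). Experiments suggest that it can also be a benefit. With data and computation fixed, the test error can get worse when the clients communicate more (Lin et al., 2020; Gu et al., 2023; Sefidgaran et al., 2024).

Sefidgaran et al. (2024) approach this effect through generalization bounds. Their bound for federated support vector machines increases with $R$, and they leave open how to estimate the best $R$ before training. Kavian et al. (2026) extend such bounds to Markovian data. These are upper bounds, so they cannot show that the risk itself increases. They also take the contraction factor of a round as an assumption. Gu et al. (2023) show that, for small step sizes, local steps strengthen the drift of SGD along a manifold of minima, and hypothesize that this improves generalization.

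We compute the actual contraction factor of a round near a minimum. This factor decides whether training can converge there, and overparameterized models have many minima with very different population risks. For centralized SGD this approach is known as *dynamical stability* (Wu et al., 2018). Wu and Su (2023) derive generalization bounds from stability in mean square. Convergence of a trajectory, however, is governed by the almost sure growth rate, or Lyapunov exponent (Ziyin et al., 2023; Chemnitz and Engel, 2025). Sharpness in FL has been studied experimentally (Khandelwal et al., 2026), but we know of no formula for the exponent. The difficulty is that a round acts as an *average of products* of random matrices. Such an average may be governed by its mean, by its fluctuations, or by a few exceptional clients.

**Contributions.**

- We determine the exponent of FL when $K\to\infty$ and $R\log K/n\to c$, and show that its sign decides attraction and repulsion (Theorem 3.1). No convexity, contractivity or small step size is assumed. The exponent is largest at an intermediate number of rounds (Proposition 3.2).
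- We bound the Hessian trace of stable minima from above and below (Theorem 3.4). With $N$ training points and step size $\eta$, its supremum is infinite when communication is rare and $O(\log N/\eta)$ at an explicit $R$. It then grows almost linearly in $R$. The main tool is a trace inequality for fractional moments of matrix products (Lemma 3.3).
- We obtain bounds on the worst population risk of stable diagonal networks that match up to logarithms (Theorem 4.1). We also obtain exact asymptotics for the logarithm of the population risk of least squares (Theorem 5.1).

For scalars and a single round, our formula is the free energy of the random energy model with signed weights (Derrida, 1981; Derrida et al., 1993; see also Ben Arous et al., 2005). The term *freezing* comes from that literature. Our contribution is the extension to non-commuting products over arbitrarily many rounds, and its consequences for learning.

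The results have three limits of scope. First, they identify the minima that training can reach, and do not say which one is reached from a given initialization. Second, the limit in Theorem 3.1 is taken for a fixed minimum and is not uniform over minima. Third, for clients that reuse different private datasets we prove only a bound under moment stability (Appendix A).

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $|B|=(B^\top B)^{1/2}$ for a matrix $B$. Also $\log^-t=\max(-\log t,0)$. "Almost every" refers to Lebesgue measure. The constant $C$ may change from line to line.

## 2. Formal problem setup

**Data.** All clients draw independent samples from a finitely supported distribution $\nu$. This covers two cases.

- If $\nu$ is the population distribution, each client makes one pass over a private dataset of size $n$. This is the protocol of Sefidgaran et al. (2024) with homogeneous clients and one local epoch.
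- If $\nu$ is uniform on a shared training set, we obtain Local SGD as studied by Gu et al. (2023).

**Overall algorithm.** Let $\tau=n/R$. In round $r$, every client starts from $\overline W^{(r-1)}$ and makes $\tau$ steps $w\leftarrow w-\eta\nabla\ell(Z,w)$, each with a new $Z\sim\nu$. The server averages the $K$ results to form $\overline W^{(r)}$.

**Minima.** A *minimum* is a point $w^\star$ that minimizes $\ell(z,\cdot)$ for every $z\in\operatorname{supp}\nu$, and near which these functions are $C^2$. Put $H_z=\nabla^2\ell(z,w^\star)$ and $H=\mathbb EH_Z$, and let $V$ be the range of $H$. The minimum is *regular* if the common critical points of the losses form, near $w^\star$, a $C^1$ manifold $\mathcal M$ with tangent space $V^\perp$ at $w^\star$.

The $H_z$ are symmetric. So $V$ is an orthogonal sum of minimal subspaces invariant under all of them, which we call *blocks*. The minimum is *irreducible* if there is only one block.

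**Linearized dynamics.** On $V$, let $A_z=I-\eta H_z$, and let $P_t$ be a product of $t$ independent copies of $A=A_Z$. The derivative of a round at $w^\star$ is

$$M=\frac1K\sum_{k=1}^K P_{\tau,k},$$

where the $P_{\tau,k}$ are independent copies of $P_\tau$. With independent copies $M^{(r)}$ of $M$, the exponent per local step is

$$\lambda(K,\tau)=\lim_{R\to\infty}\frac1{R\tau}\,\mathbb E\log\|M^{(R)}\cdots M^{(1)}\|.$$

This is also the almost sure growth rate (Furstenberg and Kesten, 1960). The two centralized exponents are $\lambda_{\rm SGD}=\lambda(1,1)$ and $\lambda_{\rm GD}=\log\|\mathbb EA\|$.

**Attraction and repulsion.** Fix $K$ and $\tau$ and let the rounds continue indefinitely. A regular minimum is *attracting* if, for every neighborhood $U$, the probability of staying in $U$ and converging to a point of $\mathcal M$ tends to one as $\overline W^{(0)}\to w^\star$. It is *repelling* if some open neighborhood $U$ is left almost surely from every starting point in $U\setminus\mathcal M$. In that case FL almost surely does not converge to a point of $U$, unless it lands exactly on $\mathcal M$ after finitely many rounds.

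**Example (overparameterized models).** Let $\nu$ be uniform on $N$ points $(x_i,y_i)$, with loss $\frac12(f_w(x)-y)^2$. Suppose that $w^\star$ fits all points and that the gradients $g_i=\nabla_wf_{w^\star}(x_i)$ are linearly independent. We call such a minimum *overparameterized*. It is regular by the implicit function theorem, and

$$H_i=g_ig_i^\top,\qquad \operatorname{Tr}H=\frac1N\sum_i\|g_i\|^2.$$

Its blocks correspond to the connected components of the graph that joins $i$ and $j$ when $\langle g_i,g_j\rangle\ne0$.

## 3. Stability of Federated Learning algorithms

### 3.1 The exact exponent

Restrict all matrices to one block. For $s,c>0$ define

$$\Lambda(s)=\lim_{t\to\infty}\frac1t\log\mathbb E\|P_t\|^s,\qquad \varphi_c(s)=\frac{\Lambda(s)+c}{s}-c,$$

$$\Phi(c)=\min\Big\{\inf_{0<s\le1}\varphi_c(s),\ \max\Big(\lambda_{\rm GD},\ \min_{1\le s\le2}\varphi_c(s)\Big)\Big\}.\tag{1}$$

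When there are several blocks, $\Phi(c)$ denotes the maximum of (1) over the blocks. Only single-client SGD enters this definition.

**Theorem 3.1.** *Fix a minimum $w^\star$. Let $\tau\to\infty$ and $K=K_\tau$, with $\log K/\tau\to c\in(0,\infty)$.*

*(i) For all but finitely many $\eta>0$, almost every $u\in V$, and any $R=R_\tau$ with $\log R=o(\tau)$,*

$$\frac1n\log\|M^{(R)}\cdots M^{(1)}u\|\longrightarrow\Phi(c)\quad\text{in probability.}$$

*(ii) For almost every $\eta>0$, $\lambda(K,\tau)\to\Phi(c)$.*

*(iii) Let $w^\star$ be regular. For almost every $\eta>0$ and all large $\tau$, it is attracting if $\Phi(c)<0$. It is repelling if $\Phi(c)>0$ and it is irreducible.*

Some step sizes must be excluded in (ii). At special values of $\eta$ the local products can cancel exactly, giving $M=0$ with positive probability.

**Proof outline:** The upper bound follows from moments of order $s\le2$. For the lower bound, we estimate how many clients expand a given direction at a given rate. An anti-concentration inequality shows that their contributions do not cancel. An adapted norm then lets us iterate this estimate over rounds. Rare, nearly singular rounds are controlled by viewing $\det M$ as a polynomial in $\eta$. The proof is in Appendix B.2.

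**Proposition 3.2.** *Let $w^\star$ be irreducible, and put $c^\star=\Lambda'_+(1)-\Lambda(1)$, where $\Lambda'_+$ is the right derivative. For all but finitely many $\eta$, the function $\Phi$ is nondecreasing for $c\le c^\star$ and nonincreasing for $c\ge c^\star$. Moreover,*

$$\Phi(0^+)=\lambda_{\rm SGD},\qquad \sup_c\Phi(c)=\Lambda(1),\qquad \Phi(c)=\lambda_{\rm GD}\ \text{ for large }c.$$

A minimum is therefore hardest to reach at

$$R^\star=c^\star n/\log K.$$

Below $R^\star$, the average is *frozen*: it is carried by the few clients that moved farthest. Each round restarts everyone from a point determined by these clients, so more rounds are destabilizing. Above $R^\star$, cancellation between clients prevails, and more rounds are stabilizing.

As an example, let $V$ be one-dimensional, with $\eta H_Z$ uniform on $\{0.5,\,2.6\}$. Then

$$\lambda_{\rm SGD}=\tfrac12\log0.8<0,\qquad\lambda_{\rm GD}=\log0.55<0,\qquad\Lambda(1)=\log1.05>0.$$

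Both centralized exponents are negative, but the FL exponent is positive near $\tau\approx7\log K$. These inequalities persist for nearby step sizes.

A mean-square analysis cannot detect this. Indeed, $\frac1{2\tau}\log\mathbb E\|M\|_F^2$ tends to $\max\{\lambda_{\rm GD},(\Lambda(2)-c)/2\}$, which is monotone in $c$.

### 3.2 Sharpness bounds

Call a minimum *$c$-stable* if $\Phi(c)<0$. By (1), this means that every block has some $s\in(0,2]$ with

$$\Lambda(s)<(s-1)c,\qquad\text{and also }\lambda_{\rm GD}<0\text{ if }s>1.\tag{2}$$

By submultiplicativity, $\Lambda(s)=\inf_t\frac1t\log\mathbb E\|P_t\|^s$. So (2) is an open condition on $\eta$, and the stable minima constructed below do not rely on exceptional step sizes.

To use (2) we need a lower bound on $\Lambda$.

**Lemma 3.3.** *Let $P_t$ be a product of $t$ independent copies of a bounded random $D\times D$ matrix whose law is invariant under transposition. For all $0<s\le2$ and $t\ge1$,*

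$$\frac1D\,\mathbb E\operatorname{Tr}|P_t|^s\le e^{t\Lambda(s)}.$$

For an irreducible overparameterized minimum, the case $s=t=1$ gives

$$\Lambda(1)\ge\log\big(1+(\eta\operatorname{Tr}H-2)/N\big).$$

Every such minimum with $\eta\operatorname{Tr}H>2$ is thus unstable for some range of $R$. Wu and Su (2023) obtained the threshold $2/\eta$ by assuming mean-square stability of SGD. Here it arises from the almost sure dynamics of FL.

That range of $R$ depends on the minimum. We now ask what a single choice of $R$ guarantees. Let $\mathcal S_N(c)$ be the supremum of $\eta\operatorname{Tr}H$ over all models, step sizes and $c$-stable overparameterized minima with $N\ge2$ training points. Put

$$\varrho=Nc,\qquad \psi=\varrho/\log\varrho.$$

Thus $\varrho$ is $\log K$ times the number of rounds per epoch, where an epoch consists of $N$ local steps.

**Theorem 3.4.**

*(i) If $\varrho\le1/12$, then $\mathcal S_N(c)=\infty$.*

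*(ii) If $4\le\varrho\le N$, then*

$$\psi/3\ \le\ \mathcal S_N(c)\ \le\ 1+\max\{N^{4/\varrho},\,4\psi\}.$$

*In particular, $\mathcal S_N(c)=\Theta(\varrho/\log\varrho)$ for $\max(4,\log N)\le\varrho\le N$.*

The guaranteed flatness is U-shaped in $R$. For large $N$, the best value of $\varrho$ in this range lies between $1/12$ and $C\log N$. The choice

$$R=\frac nN\cdot\frac{\log N}{\log K}$$

ensures $\operatorname{Tr}H=O(\log N/\eta)$ at every stable minimum, whatever the architecture. All quantities in this formula are known before training.

**Proof outline:** Lemma 3.3 turns (2) into a bound on the $s$-th moment of the numbers $|1-\eta\|g_i\|^2|$. For small $\varrho$, the order $s$ can be close to zero, and this moment does not control the mean. For large $\varrho$, the order is at least $1-2/\varrho$, but the permitted size of the moment grows. See Appendix B.4.

## 4. Federated diagonal networks

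We now convert these bounds into bounds on the population risk of a non-convex model. Let $x$ be uniform on $\{\pm1\}^d$ and let $y$ be its first coordinate. The network is $f_w(x)=\langle\beta,x\rangle$, where $w=(w',w'')$ and $\beta=w'\odot w''$ is the entrywise product. Its population risk is $\mathcal L(w)=\frac12\|\beta-e_1\|^2$.

The clients share $N$ independent training points. Let $\mathcal E(c)$ be the supremum of $\mathcal L$ over the $c$-stable overparameterized minima. These minima have zero empirical risk, so $\mathcal E(c)$ is also their worst generalization error.

**Theorem 4.1.** *Fix $\eta\in(0,1/2]$ and let $d\ge N^3$. With probability tending to one as $N\to\infty$, for all $\log N\le\varrho\le N$,*

$$\frac1C\min\Big\{1,\ \frac{\psi^2}{N\log d}\Big\}\ \le\ \mathcal E(c)\ \le\ C\,\frac{\psi^2\log d}{N},$$

*where $C$ depends only on $\eta$.*

For $d$ polynomial in $N$ and $\log N\le\varrho\le\sqrt N$, the risk is therefore $\varrho^2/N$ up to logarithms. It grows quadratically in $R$. At $\varrho=\log N$, every stable minimum generalizes. When $\varrho$ exceeds $\sqrt N$ by a polylogarithmic factor, some stable minima have constant risk.

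This establishes the rising branch of the U-shape for the population risk. We establish the falling branch only for sharpness.

**Proof outline:** As in Wu and Su (2023), the Hessian trace controls $\|\beta\|_1$, which gives the upper bound. For the lower bound, we build a minimum that memorizes a fraction of each label. We certify its stability with a weighted $\ell_s$ norm, for $s$ slightly above one. See Appendix B.5.

## 5. On the population risk after one pass

For least squares the linearization is exact, so we can describe the trained model itself. Let $\nu$ be the population distribution, with $y=\langle w^\star,x\rangle$ and $\mathcal L(w)=\frac12\mathbb E\langle w-w^\star,x\rangle^2$. Assume that the support of $x$ spans $\mathbb R^d$, with $d\ge2$, and cannot be split into two mutually orthogonal parts. Then $w^\star$ is irreducible.

**Theorem 5.1.** *For all but finitely many $\eta>0$ and almost every initial model, the following hold.*

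*(i) In the regime of Theorem 3.1(i), $\frac1{2n}\log\mathcal L(\overline W^{(R)})\to\Phi(c)$ in probability. Moreover, $\Lambda(1)>\lambda_{\rm SGD}$.*

*(ii) There is $\sigma>0$ such that, for any fixed $K$ and $R$, as $n\to\infty$,*

$$\frac{\log\mathcal L(\overline W^{(R)})-2n\lambda_{\rm SGD}}{2\sigma\sqrt n}\ \Longrightarrow\ \frac1{\sqrt R}\sum_{r=1}^R\max_{k\le K}G_{k,r},$$

*where the $G_{k,r}$ are independent standard Gaussian variables.*

The limit in (ii) has mean $\sqrt R\,\mathbb E\max_kG_{k,1}$, and its variance does not depend on $R$. For every $K\ge2$, the typical population risk therefore increases with $R$ in this regime. The effect does not require many clients. It is also unrelated to overfitting, since each sample is used once.

# Appendices

Appendix A treats private datasets that are reused across rounds. Appendix B contains the proofs.

## A. Extension to private datasets

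Let client $k$ sample uniformly, with replacement, from its own $N$ points. The datasets are arbitrary, the loss is the square loss, and $w^\star$ fits all $NK$ points. Let $H^{(k)}$ be the Hessian of the empirical risk of client $k$. The following bound is non-asymptotic, but it assumes stability in $q$-th moment.

**Proposition A.1.** *Let $q\in[1,2]$ and $L=\log(9NK^3)$, and let $\tau\ge L$ be even. If $\sup_R\mathbb E\|M^{(R)}\cdots M^{(1)}\|^q<\infty$, then for every $k$,*

$$\eta\operatorname{Tr}H^{(k)}\le1+(1+2LN/\tau)^{1/q}.$$

For $q=2$, the bound grows as the square root of the number $N/\tau$ of rounds per epoch.

## B. Proofs

### B.1 Preliminaries and proof of Proposition 3.2

We work in one block, of dimension $D$. Define $\mathcal T(X)=\mathbb E[AXA]$ on symmetric matrices. Call $\eta$ *admissible* if all $A_z$ and $\mathbb EA$ are invertible and no two eigenvalues of $\mathcal T$ sum to zero. Each condition says that a certain polynomial in $\eta$, nonzero at $\eta=0$, does not vanish. So only finitely many $\eta$ are inadmissible. In B.1 and B.2, $\eta$ is admissible.

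The function $\Lambda$ is convex on $[0,\infty)$, and $|\Lambda(s)|\le Cs$. Jensen's inequality gives $\Lambda(s)\ge s\lambda_{\rm SGD}$ and $\Lambda(1)\ge\lambda_{\rm GD}$. Letting $s\to0$ and then $t\to\infty$ in $t\Lambda(s)\le\log\mathbb E\|P_t\|^s$ shows that $\Lambda(s)/s\to\lambda_{\rm SGD}$.

The function $\varphi_c$ is convex in $1/s$. It equals $\Lambda(1)$ at $s=1$, where its right derivative is $c^\star-c$. Put $F=\inf_{0<s\le2}\varphi_c(s)$. There are two cases.

- If $c\le c^\star$, then $\varphi_c\ge\Lambda(1)$ on $[1,2]$. So $\Phi=F=\inf_{s\le1}\varphi_c(s)$, which is nondecreasing in $c$.
- If $c\ge c^\star$, then $\varphi_c\ge\Lambda(1)$ on $(0,1]$. So $F=\min_{1\le s\le2}\varphi_c(s)$ and $\Phi=\max(\lambda_{\rm GD},F)$, which is nonincreasing in $c$.

Both expressions equal $\Lambda(1)$ at $c^\star$, or in the limit $c\to0$ if $c^\star=0$. For every $s\le1$ we have $\lambda_{\rm SGD}-c/2\le\Phi(c)\le\varphi_c(s)$, which gives $\Phi(0^+)=\lambda_{\rm SGD}$. Finally, $\varphi_c(2)\to-\infty$ as $c\to\infty$. ∎

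### B.2 Proof of Theorem 3.1

Steps 1 to 5 concern one block. We write $\Phi=\Phi(c)$.

**Step 1: upper bound.** For $s\le1$, subadditivity gives

$$\mathbb E\|M\|^s\le K^{1-s}\mathbb E\|P_\tau\|^s=e^{s\tau(\varphi_c(s)+o(1))}.$$

For $1\le s\le2$, symmetrization in the Frobenius norm gives

$$\mathbb E\|M-\mathbb EM\|^s\le\frac{2^s}{K^s}\,\mathbb E\Big(\sum_k\|P_{\tau,k}\|_F^2\Big)^{s/2}\le4K^{1-s}\mathbb E\|P_\tau\|_F^s=e^{s\tau(\varphi_c(s)+o(1))}.\tag{3}$$

Also $\|\mathbb EM\|=e^{\tau\lambda_{\rm GD}}$. The infimum in (1) is attained, because $\varphi_c(s)\to\infty$ as $s\to0$. Hence, for some $q\in(0,1]$,

$$(\mathbb E\|M\|^q)^{1/q}\le e^{\tau(\Phi+o(1))}.\tag{4}$$

**Step 2: connecting two directions.** We claim that there are $p\ge1$ and $\kappa>0$ with the following property.

> (S) For all unit vectors $u,v$, the product $P_p$ takes, with probability at least $\kappa$, some value $B$ satisfying $|\langle v,Bu\rangle|\ge\kappa$.

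The map $\mathcal T$ is self-adjoint and preserves positive semidefinite matrices. By the Perron–Frobenius theorem for cones, its spectral radius $\mu$ has an eigenvector $X_0\succeq0$.

Any nonzero $X\succeq0$ with $\mathcal T(X)=\mu X$ satisfies $\nu(z)A_zXA_z\preceq\mu X$. Its range is thus invariant under all $A_z$. Since the block is minimal, $X\succ0$.

By admissibility, $\mu^{-t}\mathcal T^t$ converges to the orthogonal projection $\Pi$ on the $\mu$-eigenspace. For a unit vector $u$, the matrix $\Pi(uu^\top)$ is positive semidefinite. It is nonzero, since its inner product with $X_0$ is $\langle u,X_0u\rangle>0$. So it is positive definite.

By compactness, for some $p$ the quantity $\mathbb E\langle v,P_pu\rangle^2=\langle v,\mathcal T^p(uu^\top)v\rangle$ is bounded away from zero over all unit $u,v$. As $P_p$ takes finitely many values, (S) follows. We may take $\kappa\le\min_z\nu(z)$.

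**Step 3: one client.** In Steps 3 and 4, suppose that $\Delta=A_z-A_{z'}\ne0$ for some $z,z'$. Define

$$Q(X;l)=\sup_b\mathbb P(b\le X\le b+l),\qquad J(a)=\sup_{s\ge0}\{sa-\Lambda(s)\}.$$

We claim that if $J(a)<\infty$ and $\epsilon>0$, then for large $\tau$ and all unit $u,v$,

$$1-Q\big(\langle v,P_\tau u\rangle;\,e^{\tau(a-\epsilon)}\big)\ge e^{-\tau(J(a)+\epsilon)}.\tag{5}$$

We insert connecting products, as in Feng (2009). Fix $m$ and group the factors as

$$P_\tau=C_{j+2}\,A\,C_{j+1}\,B_jC_j\cdots B_1C_1\,B_0.$$

Each $C_i$ has $p$ factors, each of $B_1,\dots,B_j$ has $m$ factors, and $B_0$ has fewer than $m+p$. Thus $j=\tau/(m+p)+O(1)$.

Condition on $B_0,\dots,B_j$. Choose values of $C_1,\dots,C_j$ in turn by applying (S) to the current direction and the top right singular vector of the next $B_i$. The vector $u'=B_jC_j\cdots B_0u$ then satisfies

$$\|u'\|\ge\kappa^j\|B_0u\|\prod_{i=1}^j\|B_i\|.$$

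By (S) again, choose $C_{j+2}$ with $\|\Delta C_{j+2}^\top v\|\ge\kappa\|\Delta\|$. Then choose $C_{j+1}$ with

$$|\langle v,C_{j+2}\Delta C_{j+1}u'\rangle|\ge\kappa^2\|\Delta\|\,\|u'\|.$$

Taking $A=A_z$ or $A=A_{z'}$ gives two outcomes, each of conditional probability at least $\kappa^{j+3}$. Their values of $\langle v,P_\tau u\rangle$ differ by at least $b_m\kappa^j\prod_{i=1}^j\|B_i\|$, where $b_m>0$ by invertibility. Any shorter interval misses one of the two values.

Cramér's theorem states that, for bounded i.i.d. variables $X_i$,

$$\frac1j\log\mathbb P\Big(\sum_{i\le j}X_i\ge jx\Big)\longrightarrow-\sup_{s\ge0}\{sx-\log\mathbb Ee^{sX_1}\}.$$

Since $\mathbb E\|B_1\|^s\ge e^{m\Lambda(s)}$, it gives

$$\mathbb P\Big(\prod_{i=1}^j\|B_i\|\ge e^{jma}\Big)\ge e^{-jmJ(a)-o(j)}.$$

Taking $m$ so large that $\log(1/\kappa)/m$ and $|a|p/m$ are below $\epsilon/3$ proves (5).

**Step 4: all clients.** We have $J(\lambda_{\rm SGD})=0<c$, so Slater's condition holds for the constraint $J(a)\le c$. Lagrange duality and the identity $\sup_a\{sa-J(a)\}=\Lambda(s)$ give

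$$\sup_{a:\,J(a)<c}\Big\{a+\frac{c-J(a)}2\Big\}=\inf_{0<s\le2}\sup_a\Big\{a+\frac{c-J(a)}s\Big\}=F+c.$$

Given $\epsilon>0$, choose $a$ within $\epsilon/2$ of this supremum. Choose $0<\delta<\min\{\epsilon/10,\,(c-J(a))/4\}$.

The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for i.i.d. $X_k$ and $0<l\le L$,

$$Q\Big(\sum_{k\le K}X_k;\,L\Big)\le\frac{CL}{l\sqrt{K(1-Q(X_1;l))}}.$$

Apply it with

$$X_k=\langle v,P_{\tau,k}u\rangle,\qquad l=e^{\tau(a-\delta)},\qquad L=l\,e^{\tau((c-J(a))/2-2\delta)}.$$

By (5), with $\delta$ in place of $\epsilon$, the right side is at most $e^{-\delta\tau}$ for large $\tau$. Also $L/K\ge2e^{\tau(F-\epsilon)}$. Hence, uniformly over unit $u,v$,

$$\mathbb P\big(|\langle v,Mu\rangle|\le e^{\tau(F-\epsilon)}\big)\le e^{-\delta\tau}.\tag{6}$$

**Step 5: an adapted norm.** Let $v_0$ be a unit eigenvector of $\mathbb EA$ whose eigenvalue has modulus $e^{\lambda_{\rm GD}}$. Define

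$$\|u\|_*=\max\{|\langle v_0,u\rangle|,\ e^{\tau(F-\Phi)}\|u\|\}.$$

Since $F\le\Phi$, we have $e^{-C\tau}\|u\|\le\|u\|_*\le\|u\|$. We claim that for each $\epsilon>0$ there is $\delta>0$ such that, for large $\tau$ and all $u$,

$$\mathbb P\big(\|Mu\|_*<e^{\tau(\Phi-3\epsilon)}\|u\|_*\big)\le e^{-\delta\tau}.\tag{7}$$

If all $A_z$ coincide, the block is one-dimensional, $\Phi=\lambda_{\rm GD}$, and (7) is immediate. Otherwise (6) is available, and it gives (7) when $\Phi=F$.

By B.1, the remaining case is $\Phi=\lambda_{\rm GD}>F$, with $F=\varphi_c(s)$ for some $s\in[1,2]$. By (3) and Markov's inequality, $\|M-\mathbb EM\|\le e^{\tau(F+\epsilon)}$ outside an event of exponentially small probability.

- If $e^{\tau\Phi}|\langle v_0,u\rangle|\ge2e^{\tau(F+\epsilon)}\|u\|$, this bound gives $|\langle v_0,Mu\rangle|\ge\frac12e^{\tau\Phi}\|u\|_*$.
- Otherwise $e^{\tau\Phi}\|u\|_*\le2e^{\tau(F+\epsilon)}\|u\|$. Then (6) gives $|\langle v_0,Mu\rangle|\ge\frac12e^{\tau(\Phi-2\epsilon)}\|u\|_*$, again outside an event of exponentially small probability.

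This proves (7).

**Proof of (i).** The upper bound follows from (4), independence of the rounds and Markov's inequality. For the lower bound, apply (7) conditionally in each round. The total failure probability is at most $Re^{-\delta\tau}\to0$. On the remaining event,

$$\|M^{(R)}\cdots M^{(1)}u\|\ge e^{n(\Phi-3\epsilon)}|\langle v_0,u\rangle|.$$

Almost every $u$ has $\langle v_0,u\rangle\ne0$ in every block. Taking the maximum over blocks proves (i).

**Proof of (ii).** By (4) and Jensen's inequality, $\limsup\lambda(K,\tau)\le\Phi$.

For the converse, fix the samples of a round. Then $\det M$ is a polynomial in $\eta$ of degree at most $D\tau$, equal to $1$ at $\eta=0$. So it is a product of at most $D\tau$ factors $1-\eta/\zeta$. For every $T>0$,

$$\sup_{\zeta\in\mathbb C\setminus\{0\}}\int_0^T(\log^-|1-\eta/\zeta|)^2\,d\eta<\infty.$$

Indeed, the factor has modulus at least $1/2$ if $|\zeta|\ge2T$, and at least $|\eta-\zeta|/(2T)$ otherwise. Therefore

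$$\int_0^T\mathbb E(\log^-|\det M|)^2\,d\eta\le C\tau^2.$$

By Markov's inequality and the Borel–Cantelli lemma, for almost every $\eta$ and all large $\tau$,

$$\mathbb E(\log^-|\det M|)^2\le\tau^4.\tag{8}$$

Since $\|M\|\le e^{C\tau}$, we always have $\|Mu\|_*\ge e^{-C\tau}|\det M|\,\|u\|_*$. Use this on the exceptional event in (7), and apply (8) with the Cauchy–Schwarz inequality. We obtain

$$\inf_{u\ne0}\mathbb E\log\frac{\|Mu\|_*}{\|u\|_*}\ge\tau(\Phi-3\epsilon)-C\tau^2e^{-\delta\tau/2}.\tag{9}$$

Summing (9) conditionally over rounds gives $\liminf\lambda(K,\tau)\ge\Phi-3\epsilon$. The exponent on $V$ is the maximum of the exponents of the blocks, so (ii) follows.

**Proof of (iii).** Fix a large $\tau$. Near $w^\star$, the manifold $\mathcal M$ is a graph over $V^\perp$. So each nearby $w$ can be written as $w=\bar w+\pi(w)$, with $\bar w\in\mathcal M$, $\pi(w)\in V$ and $\pi$ of class $C^1$.

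There are finitely many possible round maps $\Psi$. Each is $C^1$ near $w^\star$ and fixes $\mathcal M$ pointwise. Integrating derivatives along the segment from $\bar w$ to $w$ gives, as $w\to w^\star$,

$$\pi(\Psi(w))=M\pi(w)+o(\|\pi(w)\|),\qquad\|\Psi(w)-w\|=O(\|\pi(w)\|).\tag{10}$$

Write $\pi_r=\pi(\overline W^{(r)})$.

Suppose that $\Phi<0$. By (4), $\mathbb E\|M\|^q\le1/4$ on $V$ for some $q\in(0,1]$. In a small neighborhood $U$, (10) then shows that the conditional mean of $\|\pi_{r+1}\|^q$ is at most $\frac12\|\pi_r\|^q$. Summing over the rounds before the exit from $U$,

$$\mathbb E\Big(\sum_r\|\pi_r\|\Big)^q\le2\|\pi_0\|^q.$$

By (10), the length of the path up to the exit is finite, and it tends to zero in probability as $\overline W^{(0)}\to w^\star$. So with probability tending to one there is no exit, and the path converges to a point of $\mathcal M$.

Suppose that $\Phi>0$ and there is one block. By (8), every possible $M$ is invertible. By (9) and (10), there is a neighborhood $U$ such that, on $U\setminus\mathcal M$, the increments of $\log\|\pi_r\|_*$ are bounded and have conditional mean at least $1$. On the event of staying in $U$ forever, the strong law for bounded martingale differences would give $\|\pi_r\|_*\to\infty$. This is impossible in $U$, so that event has probability zero. ∎

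### B.3 Proof of Lemma 3.3

The Araki–Lieb–Thirring inequality (Araki, 1990) states that $\operatorname{Tr}(YXY)^r\ge\operatorname{Tr}(Y^rX^rY^r)$ for $X,Y\succeq0$ and $0<r\le1$. Let $P$ and $B$ be independent copies of $P_t$. The matrices $PB$ and $|P|\,|B^\top|$ have the same singular values, so

$$\operatorname{Tr}|PB|^s=\operatorname{Tr}\big(|B^\top|\,|P|^2\,|B^\top|\big)^{s/2}\ge\operatorname{Tr}\big(|P|^s|B^\top|^s\big).$$

Reversing the order of i.i.d. factors preserves their joint law. Hence $B^\top$ has the law of $P$. With $S=\mathbb E|P|^s$, we get

$$\mathbb E\operatorname{Tr}|P_{2t}|^s\ge\operatorname{Tr}S^2\ge(\operatorname{Tr}S)^2/D.$$

Thus $a_t=D^{-1}\mathbb E\operatorname{Tr}|P_t|^s$ satisfies $a_{2t}\ge a_t^2$. Iterating,

$$\log a_t\le\lim_{j\to\infty}2^{-j}\log a_{2^jt}=t\Lambda(s).\qquad∎$$

### B.4 Proof of Theorem 3.4

**Upper bound in (ii).** Put $\xi_i=|1-\eta\|g_i\|^2|$. Consider a block spanned by $D$ of the gradients, and let bars denote averages over these $D$ samples. On this block, $A_i$ has singular values $\xi_i,1,\dots,1$ if $g_i$ belongs to the block. Otherwise it is the identity. Lemma 3.3 with $t=1$, together with (2), gives some $s\in(0,2]$ such that

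$$1+\frac{\overline{\xi^s}-1}{N}\le e^{(s-1)c}.\tag{11}$$

Suppose that $s\le1$. The left side is at least $1-1/N\ge e^{-2/N}$, so $s\ge1-2/\varrho\ge1/2$. Also (11) gives $\overline{\xi^s}\le1$. Since $\sum\xi_i\le(\sum\xi_i^s)^{1/s}$,

$$\bar\xi\le D^{1/s-1}\le N^{4/\varrho}.$$

Suppose that $s=1+t>1$ and $\bar\xi>1$. As $tc\le1$, Jensen's inequality and (11) give

$$\bar\xi\,(1+t\log\bar\xi)\le\bar\xi^{\,1+t}\le1+2t\varrho.$$

So $\bar\xi\log\bar\xi\le2\varrho$. If $\bar\xi\ge\sqrt\varrho$, this yields $\bar\xi\le4\psi$. Otherwise $\bar\xi\le\sqrt\varrho\le\psi$, and this last bound also covers $\bar\xi\le1$.

Finally, use $\eta\|g_i\|^2\le1+\xi_i$ and average over the blocks, weighted by their sizes.

**Lower bound in (ii).** Any linearly independent gradients are realized by a linear model. Take them orthogonal, with $\eta\|g_i\|^2=1+\psi/3$. Each block is one-dimensional, and $\lambda_{\rm GD}<0$ because $1+\psi/3<2N$. For $s=1+1/\log\varrho$,

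$$\Lambda(s)\le\frac{(\psi/3)^s}{N}\le\frac{e\psi}{3N}<\frac\psi N=(s-1)c.$$

So (2) holds.

**Proof of (i).** Fix any $Y>0$. Take $\eta\|g_2\|^2=1+Y$ and $\eta\|g_i\|^2=1$ for $i\ne2$. Let all pairs of gradients be orthogonal except $g_1,g_2$. The blocks with $i\ge3$ satisfy (2), since $\Lambda(s)=\log(1-1/N)<-c$.

In the plane of $g_1$ and $g_2$ we have $A_1=vv^\top$, where $v$ is a unit vector orthogonal to $g_1$. Choose the direction of $g_2$ so that $\eta\langle g_2,v\rangle^2=1$. Then $A_1A_2A_1=0$ on this plane.

Among $t$ steps, the number $L$ that use sample 1 or 2 is binomial with parameters $t$ and $2/N$. Split these steps into consecutive triples. Each triple equals $(1,2,1)$ with probability $1/8$, independently. With $\gamma=1-(7/8)^{1/3}>1/24$,

$$\mathbb P(P_t\ne0)\le\mathbb E(7/8)^{\lfloor L/3\rfloor}\le\tfrac87(1-2\gamma/N)^t.$$

Since $c\le1/(12N)$, this is below $e^{-ct}$ for some $t$. Also $\mathbb E\|P_t\|^s\to\mathbb P(P_t\ne0)$ as $s\to0$. So $\Lambda(s)<-c$ for small $s$, and (2) holds. The minimum is $c$-stable with $\eta\operatorname{Tr}H\ge Y/N$, and $Y$ is arbitrary. ∎

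### B.5 Proof of Theorem 4.1

**Upper bound.** Let $X$ be the $N\times d$ matrix of inputs. With probability $1-e^{-\Omega(N)}$, every $b\in\ker X$ satisfies $\|b\|^2\le C\|b\|_1^2\log d/N$ (Mendelson et al., 2007). At a minimum, $\beta-e_1\in\ker X$. Moreover, by Theorem 3.4,

$$2\|\beta\|_1\le\|w'\|^2+\|w''\|^2=\operatorname{Tr}H\le C\psi/\eta.$$

Combining the two bounds proves the claim.

**Lower bound: construction.** Replacing $(x_i,y_i)$ by $(y_ix_i,1)$ does not change the losses. So we may write $X=[\mathbf 1\mid X']$, where $X'$ has independent sign entries. Let $\Gamma=X'X'^\top/(d-1)$.

By Hoeffding's inequality and $d\ge N^3$, the following hold with probability tending to one.

- The off-diagonal entries in each row of $\Gamma$ have absolute sum at most $C\sqrt{\log N/N}\le1/2$.
- $\|X'^\top\mathbf 1\|_\infty\le C\sqrt{N\log d}$.

A Neumann series gives $\|\Gamma^{-1}\mathbf 1-\mathbf 1\|_\infty\le C\sqrt{\log N/N}$. Hence $\|X'^\top\Gamma^{-1}\mathbf 1\|_\infty\le B$, where $B=C\sqrt{N\log d}$.

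Set $Y=\psi/100$, $h=Y/\eta$ and $t=\min\{1/2,\,h/(2B)\}$. The vector

$$\beta=\Big(1-t,\ \frac{t\,X'^\top\Gamma^{-1}\mathbf 1}{d-1}\Big)$$

fits the data and has population risk at least $t^2/2$. Take $w'_1=w''_1=\sqrt{1-t}$. For $j\ge2$ we have $2|\beta_j|\le h/(d-1)$. So we can choose $w'_j,w''_j$ with product $\beta_j$ and sum of squares $h/(d-1)$.

The gradients are then $g_i=g_0+g'_i$, where

$$g_0\perp g'_i,\qquad\|g_0\|^2=2(1-t),\qquad\langle g'_i,g'_j\rangle=h\Gamma_{ij}.$$

In particular, they are linearly independent.

**Lower bound: stability.** Put $\theta=2\eta(1-t)\in(0,1]$. We have $\eta\|H\|\le\theta+3Y/(2N)<2$, so $\lambda_{\rm GD}<0$.

On the invariant space spanned by $g_0,g'_1,\dots,g'_N$, use the coordinates $\zeta_0=\langle g_0,u\rangle$ and $\zeta=(\langle g'_i,u\rangle)_{i=1}^N$. The matrix $A_i$ acts by

$$\zeta_0^+=(1-\theta)\zeta_0-\theta\zeta_i,\qquad\zeta_j^+=\zeta_j-Y\Gamma_{ji}(\zeta_0+\zeta_i).$$

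Let $s=1+1/\log\varrho$. For $|\gamma|\le1$, convexity gives $|a-\gamma b|^s\le|a|^s+|\gamma|(|a|^s+2|b|^s)$. Apply this with $\gamma=\Gamma_{ji}$, sum over $j$ and average over $i$. The absolute row sums of $\Gamma$ are at most $3/2$, so

$$\mathbb E\|\zeta^+\|_s^s\le\Big(1+\frac{2+6Y^s}N\Big)\|\zeta\|_s^s+6Y^s|\zeta_0|^s.$$

Convexity also gives

$$\mathbb E|\zeta_0^+|^s\le(1-\theta)|\zeta_0|^s+\frac\theta N\|\zeta\|_s^s.$$

Therefore the mean of $\|\zeta\|_s^s+6Y^s|\zeta_0|^s/\theta$ grows by a factor of at most $1+(2+12Y^s)/N$ per step. This quantity is the $s$-th power of a norm, and $Y^s\le eY$. Thus, in every block and for large $N$,

$$\Lambda(s)\le\frac{2+\psi/3}{N}<\frac\psi N=(s-1)c.$$

So (2) holds, and $\mathcal E(c)\ge t^2/2$. ∎

### B.6 Proof of Theorem 5.1

Here $\overline W^{(R)}-w^\star=M^{(R)}\cdots M^{(1)}(\overline W^{(0)}-w^\star)$, and $\mathcal L(w)$ is comparable to $\|w-w^\star\|^2$. So the limit in (i) is Theorem 3.1(i).

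We use the central limit theorem of Benoist and Quint (2016). Suppose that a finitely supported law on invertible real matrices generates a semigroup that is unbounded modulo scalars and preserves no finite union of nonzero proper subspaces. Then, for some $\sigma>0$,

$$\frac{\log\|P_tu\|-t\lambda_{\rm SGD}}{\sigma\sqrt t}\Longrightarrow\mathcal N(0,1),$$

uniformly over unit vectors $u$.

To check the hypotheses, exclude the finitely many $\eta$ for which $|1-\eta\|x\|^2|\in\{0,1\}$ for some $x$ in the support. Since $d\ge2$, the powers of $A_z$ are unbounded modulo scalars. Suppose that a finite union of subspaces is invariant. Then some power of each $A_z$ fixes each of its maximal members. That power is the identity plus a nonzero multiple of $xx^\top$. So each maximal member is invariant under all $H_z$, and irreducibility rules this out.

The limit theorem gives $\mathbb E\|P_t\|\ge0.1\,e^{t\lambda_{\rm SGD}+\sigma\sqrt t}$ for large $t$. Lemma 3.3 gives $\mathbb E\|P_t\|\le d\,e^{t\Lambda(1)}$. Hence $\Lambda(1)>\lambda_{\rm SGD}$.

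For (ii), condition on the direction $u$ of the error at the start of a round. The $K$ variables $\log\|P_{\tau,k}u\|$ are independent and asymptotically Gaussian at scale $\sqrt\tau$. With probability tending to one, uniformly in $u$, the largest exceeds all others by $\log(2K)$. On that event,

$$\log\|Mu\|=\max_k\log\|P_{\tau,k}u\|+O(\log 2K).$$

Summing over the $R$ rounds and using $\tau=n/R$ proves (ii). ∎

### B.7 Proof of Proposition A.1

The law of $M$ is invariant under transposition, and $\dim V\le NK$. Lemma 3.3, applied to products of copies of $M$, gives $\mathbb E\|M\|^q\le NK$.

Write $P=P_{\tau,k}$. We have $P-\mathbb EP=K(\mathbb E[M\mid P]-\mathbb EM)$. Since $\tau$ is even, the mean product of every client is positive semidefinite, so $\|\mathbb EP\|\le K\|\mathbb EM\|$. By the inequalities of Jensen and Minkowski,

$$\mathbb E\|P\|^q\le(3K)^q\,\mathbb E\|M\|^q\le e^L.$$

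The moment exponent of client $k$ therefore satisfies $\Lambda(q)\le L/\tau\le1$.

Now apply Lemma 3.3 with $t=1$ on the span of this client's gradients, whose dimension is at most $N$. It gives

$$\frac1N\sum_i\big|1-\eta\|g_i\|^2\big|^q\le1+N(e^{L/\tau}-1)\le1+\frac{2LN}\tau.$$

Jensen's inequality completes the proof. ∎
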